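\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{Finite-Time Tracking for State Constrained Pure-Feedback Systems: The Sharp Factor Two in the High-Accuracy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies finite-time tracking for unknown pure-feedback systems with full-state constraints, bounded measurable disturbances and unknown control directions in all channels. The controller is compared with motions that may be chosen with full knowledge of the plant and of the future. Suppose that one such motion has bounded rates, respects the constraints with a margin, starts near the initial state, and follows the reference within a sufficiently small tolerance. Given a bound on the plant class and on these rates, and given the margin, an approximation-free causal controller is constructed that respects the constraints. After a preset time, its error is at most the larger of a prescribed positive floor and $2+\gamma$ times the recent peak error of that motion, where $\gamma>0$ is chosen freely. The floor may tend to zero arbitrarily fast, and the input bound does not depend on it. The factor $2$ is optimal, even for controllers that know the plant, and neither the small tolerance nor the prior bound can be dropped. Large initial errors are treated by a feasible transient reference. Two analytical examples illustrate the results.
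\end{abstract}

\section{Introduction}

Tracking control of uncertain pure-feedback systems has a long history. \cite{ge} treated such systems by adaptive neural backstepping. \cite{irs} introduced funnel control, which enforces an error bound without identifying the plant, and \cite{br} obtained an approximation-free design for pure-feedback systems. \cite{bir} allowed unknown control directions and funnels that close asymptotically. These designs do not keep the states in a prescribed box.

State constraints raise the question of feasibility. \cite{tee09} and \cite{tee12} developed barrier and integral barrier Lyapunov functions. For state constraints, this approach requires an offline check on the virtual controls, and \cite{zs} proposed a state transformation to avoid the check. For input constraints, \cite{mj} gave sufficient feasibility inequalities in terms of known plant bounds, while \cite{berger} and \cite{ni} widened the funnel during saturation. These works do not compare the accuracy attained with the best accuracy that the constraints permit.

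Finite-time accuracy has also been widely studied. Wu, Wang and Ma \cite{wwm} combined fuzzy approximation, integral barriers and a performance function that settles at a preset time. They concluded that the error enters a preset band and the states remain constrained, provided that the virtual controls pass a feasibility check and that all control directions except the last are known. \cite{gol} combined practical prescribed-time and asymptotic convergence, with known directions and no constraints on the internal states. The results closest to our error estimate come from other areas. \cite{levant} showed that homogeneous sliding mode output feedback gives an error proportional to an unknown noise level, with a constant that is not optimized. \cite{sh1,sh2} constructed differentiators that are optimal for unknown noise levels. \cite{gh} minimized the ratio of causal to clairvoyant cost for known linear plants and quadratic costs.

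In this paper, we return to the problem of \cite{wwm} and replace the check on virtual controls by a condition on the motions of the plant itself. The main contributions are as follows.

(1) Suppose that some motion with bounded rates and a constraint margin starts near the initial state and stays within a small tolerance of the reference. Then one controller, which knows a class bound and the margin, keeps the constraints and matches the error of that motion up to the factor $2+\gamma$ and an arbitrary positive floor (Theorem~\ref{main}). It needs no control direction, approximator or reference derivative, and it is not told which accuracy is attainable. If exact tracking is possible, it meets every closing error bound after the preset time, with one input bound.

(2) No causal controller has a factor below $2$ over the whole class, and the tolerance and the class bound are both necessary (Theorem~\ref{lower}). To our knowledge, the sharp constant for this problem has not been identified before.

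The design borrows generalized hold functions from \cite{kab}, zooming from \cite{bl}, weighted scaling from \cite{levant}, and a Nussbaum-type funnel law from \cite{nus,bir}. The norm in Lemma~\ref{norm} plays the role of the scaling-compatible Lyapunov matrix in \cite{pj}. The new step is to combine a gain-robust output injection with an error-dependent sampling period so that the constant is asymptotically optimal.

Section 2 states the problem and an algebraic lemma. Section 3 constructs the controller and proves the main theorem. Section 4 discusses feasibility and the lower bounds. Section 5 gives two examples, and Section 6 concludes.

\section{Problem Statement and Preliminaries}

Consider, for $n\ge2$, the system
\begin{equation}\label{plant}
\dot x_i=f_i(\bar x_i,x_{i+1})+d_i(t)\quad(i<n),\qquad
\dot x_n=f_n(x,u)+d_n(t),\qquad y=x_1,
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$. The state must remain in the interior of $\Omega=\prod_i[-k_{ci},k_{ci}]$. Solutions are understood in the sense of Carath\'eodory.

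\begin{assumption}\label{A}
A constant $B\ge1$ with the following properties is known. For $i<n$, $f_i$ is $C^2$ on $\Omega$, its first and second partial derivatives are bounded by $B$, and $|\partial f_i/\partial x_{i+1}|\ge1/B$. The function $f_n$ is locally Lipschitz and, for an unknown $\varsigma\in\{-1,1\}$,
\[
\varsigma\sgn(u)f_n(x,u)\ge |u|/B-B\qquad\text{on }\Omega\times\mathbb R .
\]
The disturbances are measurable and bounded, and $|d_n|\le B$.
\end{assumption}

Every plant considered in \cite{wwm} satisfies these inequalities for some $B$. The signs of all the control gains are unknown here.

\begin{definition}
A \emph{$(B,\delta)$-admissible motion} is a function $x^*:[0,\infty)\to\mathbb R^n$ with $B$-Lipschitz components that satisfies $|x_i^*|\le k_{ci}-\delta$ for all $i$ and solves the first $n-1$ equations of \eqref{plant} with the actual disturbances. We write $y^*=x_1^*$.
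\end{definition}

Any trajectory that is generated by a bounded input and stays in a compact subset of the interior of $\Omega$ is admissible for some $B$ and $\delta$. That input may depend on the plant and on the whole future.

The controller receives a reference $r:[0,\infty)\to\mathbb R$, on which no regularity is imposed. It may be the desired output $y_d$, or $y_d$ plus a transient correction. The objective is to keep the constraints and make $|y-r|$ nearly as small as $|y^*-r|$, without knowing $x^*$.

Let $N$ be the shift matrix, $NX=(X_2,\dots,X_n,0)$, and let $\Delta_\rho=\operatorname{diag}(\rho^n,\dots,\rho)$.

\begin{lemma}\label{norm}
For every $n\ge1$ there are a norm on $\mathbb R^n$, a vector $K$ with $K_1=\|K\|=1$, and constants $c,p\in(0,1]$ and $\kappa_0\ge1$ such that:
\begin{enumerate}
\item[(a)] $|X_1|\le\|X\|$;
\item[(b)] $\|\Delta_\rho X\|\le\rho^p\|X\|$ for $0<\rho\le1$;
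\item[(c)] if $\|X\|\le W$, $|\nu|\le W/2$, $\kappa\ge\kappa_0$ and $0\le s\kappa\le1$, then
\[
\|X+sNX-s\kappa(X_1+\nu)K\|\le(1-cs)W .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=1$ take the absolute value, $K=p=\kappa_0=1$ and $c=1/2$. For the induction, let primes denote the objects in dimension $n-1$. Put $\alpha=\kappa_0'K'$ and $FY=N'Y-Y_1\alpha$. By (c),
\[
\|Y+sFY\|'\le(1-c's)\|Y\|'\qquad(0\le s\le1/\kappa_0').
\]
Write $X=(X_1,\tilde X)$ and $Y=\tilde X-X_1\alpha$. For a constant $R\ge1$ to be chosen, define
\[
\|X\|=\max\{|X_1|,\|Y\|'/R\},\qquad K=(1,\alpha),\qquad p=p'/2,\qquad c=c'/2 .
\]
Then (a) holds and $\|K\|=1$.

The $Y$-part of $\Delta_\rho X$ is $\Delta'_\rho Y+X_1(\Delta'_\rho-\rho^nI)\alpha$. We have $\|(\Delta'_\rho-\rho^nI)\alpha\|'\le C\rho(1-\rho)$ with $C$ independent of $\rho$ and $R$. Since $\rho^p-\rho^{2p}\ge p\rho(1-\rho)$, (b) holds when $R\ge C/p$.

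The vector in (c) has first component and $Y$-part
\[
(1-s\kappa)X_1-s\kappa\nu+s(Y_1+\kappa_0'X_1),\qquad Y+sFY+sX_1F\alpha .
\]
Fix $R\ge\max\{1,C/p,2\|F\alpha\|'/c'\}$ and $\kappa_0=2(R+\kappa_0'+1)$. The first component is at most $(1-s\kappa/2+s(R+\kappa_0'))W\le(1-s)W$ in absolute value. The $Y$-part has norm at most $(1-c's/2)RW$. This proves (c).
\end{proof}

\section{Controller Design}

The design data are $B$, a margin $\delta>0$, a time $T>0$, a number $\gamma\in(0,1]$, and a nonincreasing floor $\varphi:[0,\infty)\to(0,\infty)$.

\medskip\noindent\textbf{Step 1: the hold function.} Let $\psi_1,\dots,\psi_n$ be the polynomials of degree at most $2n-1$ such that, for $0\le l<n$, $\psi_i^{(l)}(0)=0$, and $\psi_i^{(l)}(1)$ equals $1$ if $l=i-1$ and $0$ otherwise. Choose $C_0\ge1$, depending only on $n$, such that $C_0\ge\sum_i|K_i|\max_{[0,1]}|\psi_i|$ and
\begin{equation}\label{C0}
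\begin{gathered}
\|e^{sN}-I\|\le C_0s,\qquad \|e^{sN}-I-sN\|\le C_0s^2,\\
\|\Delta_\rho K\|\le C_0\rho,\qquad \|\Delta_{1/(1-\vartheta)}\|\le1+C_0\vartheta
\end{gathered}
\end{equation}
for $s\in[0,1]$, $\rho\in(0,1]$ and $\vartheta\in[0,1/2]$. Put
\[
\beta=B^{n-1},\qquad \theta=(1+\gamma)^{-1/2},\qquad b=\frac{c}{2(C_0+1)},
\]
and, for $\kappa\ge1$,
\[
\Lambda=(4C_0\beta\kappa/c)^{1/n},\qquad \Gamma=2^{n+1}C_0\Lambda^{n-p}+2^n .
\]
Since $\Gamma=O(\kappa^{1-p/n})$, we can fix $\kappa$ so that
\begin{equation}\label{kappa}
\kappa\ge\beta\kappa_0,\qquad (1-\theta)\kappa\ge\beta(\Gamma+n).
\end{equation}
Then fix $h\in(0,1/2]$ so that
\begin{equation}\label{h}
h\beta\kappa\le1,\qquad (C_0+2^n)h\le c/4,\qquad h(\Gamma+2\beta C_0\kappa)\le\theta^{-1}-1 .
\end{equation}
Define $P(s)=\kappa\sum_iK_ih^i\psi_i(s/h)$ and $J=(P,P',\dots,P^{(n-1)})$. Then
\begin{equation}\label{P}
J(0)=0,\qquad J(h)=h\kappa K,\qquad \max_{[0,h]}|P|\le C_0h\kappa .
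\end{equation}

\medskip\noindent\textbf{Step 2: the virtual control.} Constants $M\ge1$ and $\tau_*\in(0,1]$ will be fixed in Step 4. The function
\[
\ell(t)=\int_t^{t+1}\min\Big\{\tau_*,\Big(\frac{\varphi(s+T)}{3M}\Big)^{1/n}\Big\}\,ds
\]
is positive, nonincreasing and $1$-Lipschitz. It satisfies $\ell\le\tau_*$ and $M\ell(t)^n\le\varphi(t+T)/3$.

Start with $t_0=0$, $\tau_0=\tau_*$, $q_0=1$ and $v(0)=x_n(0)$. For $j\ge0$ set $t_{j+1}=t_j+h\tau_j$ and
\begin{equation}\label{v}
v(t)=v(t_j)+M\tau_jq_j\,P^{(n-1)}\Big(\frac{t-t_j}{\tau_j}\Big),\qquad t\in[t_j,t_{j+1}] .
\end{equation}
Let $e_j=y(t_j)-r(t_j)$. The first interval is a probe, from which we record $\sigma=\sgn e_1$. For $j\ge1$ set
\begin{equation}\label{tau}
\tau_j=\max\big\{(1-bh)\tau_{j-1},\ \ell(t_j),\ (|e_j|/M)^{1/n}\big\},\qquad q_j=-\frac{\sigma e_j}{M\tau_j^n}.
\end{equation}
Thus $|q_j|\le1$, $v$ is continuous, and $|\dot v|\le V:=M\max_{[0,h]}|P^{(n)}|$. Since $t_{j+1}-t_j\ge h\ell(t_j)$, the sampling times cannot accumulate.

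\medskip\noindent\textbf{Step 3: the input.} Define
\begin{equation}\label{u}
w=\frac{x_n-v}{\ell},\qquad \zeta=\tan\frac{\pi w}{2},\qquad u=\zeta\cos\zeta .
\end{equation}
On each sampling interval the closed loop is locally Lipschitz in $x$ on the set where $x$ is interior to $\Omega$ and $|w|<1$. Hence it has a unique maximal solution in that set.

\begin{lemma}\label{inner}
There are $\bar w<1$ and $U<\infty$ such that $|w|\le\bar w$ and $|u|\le U$ along this solution. The bound $U$ depends only on $B$ and $V$.
\end{lemma}

\begin{proof}
We have $\ell\dot w=f_n(x,u)+d_n-\dot v-\dot\ell w$. If $|u|>B(2B+V+1)$, Assumption~\ref{A} shows that $\dot w$ has the sign of $\varsigma u$. Choose an integer $m$ with $m\pi>B(2B+V+1)$. At one of the points $\bar\zeta\in\{m\pi,(m+1)\pi\}$ we have $\varsigma u<0$, and at $-\bar\zeta$ we have $\varsigma u>0$. Put $\bar w=(2/\pi)\arctan\bar\zeta$. Then, almost everywhere, $\dot w<0$ when $w$ is near $\bar w$, and $\dot w>0$ when $w$ is near $-\bar w$. As $w(0)=0$, we get $|w|\le\bar w$ and $|u|\le U:=(m+1)\pi$.
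\end{proof}

\noindent\textbf{Step 4: one sampling interval.} Let $x^*$ be any $(B,\delta)$-admissible motion, and put $\eta=x-x^*$. For the analysis only, define
\[
g_i(t)=\frac{\partial f_i}{\partial x_{i+1}}(x^*(t)),\qquad G_1=1,\qquad G_{i+1}=g_iG_i,\qquad
S_i(t,\lambda)=\frac{G_i(t)\eta_i(t)}{M\lambda^{n+1-i}} .
\]
Each $G_i$ has constant sign, satisfies $1/\beta\le|G_i|\le\beta$, and has a Lipschitz constant depending only on $n$ and $B$. Since $S(t,\lambda')=\Delta_{\lambda/\lambda'}S(t,\lambda)$, Lemma~\ref{norm}(b) gives
\begin{equation}\label{mono}
\lambda\mapsto\lambda^p\|S(t,\lambda)\|\quad\text{is nonincreasing.}
\end{equation}

\begin{lemma}\label{step}
There are $M\ge1$, depending only on $n,B,\gamma$, and $\bar\lambda\in(0,1]$, depending also on $\delta$, with the following property. Suppose that the solution exists up to $t_j$, that $\tau_j\le\lambda\le\bar\lambda$, and that $\|S(t_j,\lambda)\|\le2\Lambda^n$. Then it exists up to $t_{j+1}$, and $|\eta|_\infty\le\delta/2$ on $[t_j,t_{j+1}]$. Moreover, with $\rho=\tau_j/\lambda$ and $s\in[0,h]$,
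\begin{equation}\label{flow}
S(t_j+\tau_js,\lambda)=e^{\rho sN}S(t_j,\lambda)+G_n(t_j)q_j\Delta_\rho J(s)+E(s),\qquad \|E(s)\|\le\rho h^2 .
\end{equation}
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that depend only on $n,B,\gamma$, and not on $M$ or $\lambda$. Let $Z(s)$ be the sum of the first two terms on the right of \eqref{flow}. Then $\|Z\|\le L$ for a constant $L$ of this kind. Consider the largest subinterval starting at $t_j$ on which the solution exists and $\|S\|\le L+1$. There $|\eta_i|\le CM\lambda^{n+1-i}$, which is at most $\delta/2$ if $\bar\lambda$ is small.

For $i<n$ the disturbance cancels in $\dot\eta_i$, and Taylor's formula gives
\[
|\dot\eta_i-g_i\eta_{i+1}|\le B\sum_{l\le i}|\eta_l|+\tfrac B2\eta_{i+1}^2\le CM^2\lambda^{n+1-i}.
\]
Here we used $2(n-i)\ge n+1-i$. Since $\dot G_i/G_i$ is bounded, it follows that
\[
\lambda\dot S_i=S_{i+1}+R_i,\qquad |R_i|\le CM\lambda .
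\]
Also $dZ_i/ds=\rho Z_{i+1}$. Thus $E=S-Z$ satisfies
\begin{equation}\label{E}
E(0)=0,\qquad dE_i/ds=\rho(E_{i+1}+R_i)\quad(i<n).
\end{equation}

For the last component, let $t=t_j+\tau_js$. By \eqref{v},
\[
M\lambda E_n=G_n(t_j)\big[(\eta_n-v)(t)-(\eta_n-v)(t_j)\big]+\big[G_n(t)-G_n(t_j)\big]\eta_n(t).
\]
Lemma~\ref{inner} gives $|x_n-v|\le\ell\le\tau_j$ on the interval, and $x_n^*$ is $B$-Lipschitz. So the first bracket is at most $(2+B)\tau_j$ in absolute value, and $|E_n|\le C\rho(M^{-1}+\lambda)$. Integrating \eqref{E} for $i=n-1,\dots,1$ yields
\[
\|E\|\le C\rho(M^{-1}+M\lambda).
\]
Choose $M\ge2C/h^2$, and then require $\bar\lambda\le h^2/(2CM)$. This gives $\|E\|\le\rho h^2$, so $\|S\|$ stays below $L+1/2$. The state stays in a compact subset of the interior of $\Omega$, and $|w|\le\bar w$. Therefore the subinterval is all of $[t_j,t_{j+1}]$.
\end{proof}

Fix these $M$ and $\bar\lambda$, and set $\tau_*=\min\{\bar\lambda/6,\ bT/12\}$. Finally, choose $\varepsilon_0>0$ so small that
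\begin{equation}\label{eps0}
\varepsilon_0\le\theta hM\tau_*^n,\qquad\text{and}\qquad
|X|_\infty\le\frac{\beta\varepsilon_0}{M\tau_*^n}\ \Longrightarrow\ \|X\|\le\frac{h}{1+C_0}.
\end{equation}
The number $\varepsilon_0$ depends only on $n,B,\delta,T,\gamma$, and $U$ depends only on $n,B,\gamma$. Neither depends on $\varphi$.

\begin{theorem}\label{main}
Let Assumption~\ref{A} hold, and apply the controller \eqref{v}--\eqref{u}. Let $x^*$ be any $(B,\delta)$-admissible motion with
\begin{equation}\label{near}
|x(0)-x^*(0)|_\infty\le\varepsilon_0,\qquad \sup_{t\ge0}|y^*(t)-r(t)|\le\varepsilon_0 .
\end{equation}
Then the closed-loop solution exists for all $t\ge0$, and the following statements hold.
\begin{enumerate}
\item[(i)] $|x-x^*|_\infty\le\delta/2$ at all times. In particular, $|x_i|<k_{ci}$ for every $i$.
\item[(ii)] The input is continuous, $|u|\le U$, and $v,\zeta,\tau_j,q_j$ are bounded.
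\item[(iii)] For every $t\ge T$,
\begin{equation}\label{bound}
|y(t)-r(t)|\le\max\Big\{\varphi(t),\ (2+\gamma)\sup_{t-T\le s\le t}|y^*(s)-r(s)|\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu=y^*-r$, so that $y-r=\eta_1+\nu$. Define
\[
m_j=\max\Big\{\ell(t_j),\Big(\frac{|\nu(t_j)|}{\theta M}\Big)^{1/n}\Big\},\qquad
a_0=3\tau_*,\qquad a_{j+1}=\max\{a_j-\tfrac12bh\tau_j,\ m_{j+1}\},
\]
\[
\lambda_j=\max\{\tau_j,a_j/\Lambda\},\qquad W_j=2\Lambda^{n-p}(a_j/\lambda_j)^p .
\]
Then $m_j\le\tau_*$, $0<a_j\le3\tau_*$, $W_j\le2\Lambda^n$ and $|\nu(t_j)|\le\theta Ma_j^n$. We prove by induction that, for $j\ge1$, the solution reaches $t_j$ and
\[
\text{(H1)}\ \ |\eta_1(t_j)|\le Ma_j^n,\qquad
\text{(H2)}\ \ \tau_j\le2a_j,\qquad
\text{(H3)}\ \ \|S(t_j,\lambda_j)\|\le W_j .
\]

We first note that (H2) at $j$ and (H1) at $j+1$ imply (H2) at $j+1$. Indeed,
\[
(1-bh)\tau_j\le2a_j-bh\tau_j\le2a_{j+1},\qquad \ell(t_{j+1})\le a_{j+1},\qquad |e_{j+1}|\le2Ma_{j+1}^n,
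\]
so all three terms in \eqref{tau} are at most $2a_{j+1}$. Note also that (H2) holds at $j=0$.

\emph{The probe.} By \eqref{eps0} and \eqref{near}, $\|S(0,\tau_*)\|\le h$ and $\|e^{hN}S(0,\tau_*)\|\le h$. Lemma~\ref{step} with $j=0$ and $\lambda=\tau_*$ gives
\[
\Big|\frac{e_1}{M\tau_*^n}-G_n(0)h\kappa\Big|\le h+h^2+h<3h,\qquad \|S(t_1,\tau_*)\|\le h+h\beta\kappa+h^2\le2 .
\]
By \eqref{kappa}, $|G_n|h\kappa\ge h\Gamma\ge4h$. Hence $\sigma=\sgn G_n$.

Since $a_1\ge2\tau_*$, (H1) holds at $j=1$, and so does (H2). Since $\lambda_1\ge(1-bh)\tau_*$, \eqref{mono} and \eqref{C0} give
\[
\lambda_1^p\|S(t_1,\lambda_1)\|\le2(1+C_0bh)\tau_*^p\le3\tau_*^p\le2\Lambda^{n-p}a_1^p .
\]
The last inequality uses $\Lambda^n\ge4$ and $n-p\ge n/2$. This is (H3) at $j=1$.

\emph{The induction step.} Assume (H1)--(H3) at $j\ge1$, and drop the index from $a,\tau,\lambda,W$. We have $\lambda\le2a\le\bar\lambda$, so Lemma~\ref{step} applies. Since $\Lambda\lambda\ge a$,
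\begin{equation}\label{W}
W\ge2(a/\lambda)^n\ge2^{1-n}.
\end{equation}
Put $X=S(t_j,\lambda)$, $g=|G_n(t_j)|$, $\rho=\tau/\lambda$ and $\vartheta=b\rho h$. Since $bh\tau=\vartheta\lambda$ and $\lambda\le2a$, the recursions for $\tau_j$ and $a_j$ give
\begin{equation}\label{slow}
\lambda_{j+1}\ge(1-\vartheta)\lambda,\qquad a_{j+1}\ge(1-\vartheta)a .
\end{equation}

To prove (H3), let $\hat\nu=\nu(t_j)/(M\lambda^n)$. Then $|\hat\nu|\le W/2$ by \eqref{W}, and $X_1+\hat\nu=\rho^ne_j/(M\tau^n)$. Equations \eqref{flow} and \eqref{P} can be written as
\begin{align*}
S(t_{j+1},\lambda)={}&\big[X+\rho hNX-\rho h\,g\kappa(X_1+\hat\nu)K\big]\\
&-hg\kappa\frac{e_j}{M\tau^n}\big(\Delta_\rho K-\rho^{n+1}K\big)
+\big[(e^{\rho hN}-I-\rho hN)X+E(h)\big].
\end{align*}
We bound the three terms in turn.
\begin{itemize}
\item The first has norm at most $(1-c\rho h)W$, by Lemma~\ref{norm}(c) with step $\rho h$ and gain $g\kappa$.
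\item The second vanishes if $\rho=1$. If $\rho<1$, then $\lambda=a/\Lambda$ and $W=2\Lambda^n$, and its norm is at most $2C_0\beta\kappa\rho h=c\rho hW/4$.
\item The third has norm at most $C_0\rho^2h^2W+\rho h^2\le c\rho hW/4$, by \eqref{h} and \eqref{W}.
\end{itemize}
Hence $\|S(t_{j+1},\lambda)\|\le(1-c\rho h/2)W=(1-(C_0+1)\vartheta)W$. Using \eqref{mono}, \eqref{slow} and \eqref{C0}, we obtain
\begin{align*}
\lambda_{j+1}^p\|S(t_{j+1},\lambda_{j+1})\|
&\le\lambda^p(1+C_0\vartheta)(1-(C_0+1)\vartheta)W\\
&\le2(1-\vartheta)\Lambda^{n-p}a^p\le2\Lambda^{n-p}a_{j+1}^p .
\end{align*}
This is (H3) at $j+1$.

To prove (H1), multiply the first component of \eqref{flow} by $M\lambda^n$. This gives
\begin{equation}\label{first}
\eta_1(t_j+\tau s)=\eta_1(t_j)-ge_jP(s)+R(s),\qquad |R(s)|\le hM\lambda^n(C_0W+1)\le h\Gamma Ma^n,
\end{equation}
where the last step uses $\lambda\le2a$. Take $s=h$, and recall that $P(h)=h\kappa$, $e_j=\eta_1(t_j)+\nu(t_j)$ and $hg\kappa\le1$. By \eqref{kappa} and \eqref{slow},
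\[
|\eta_1(t_{j+1})|\le\big[1-hg\kappa(1-\theta)+h\Gamma\big]Ma^n\le(1-nh)Ma^n\le M(1-h)^na^n\le Ma_{j+1}^n .
\]
Thus (H1), and with it (H2), holds at $j+1$. The induction is complete. Lemmas~\ref{inner} and \ref{step} now give global existence, (i) and (ii).

\emph{The error bound.} By \eqref{first}, \eqref{P} and \eqref{h},
\begin{equation}\label{between}
|\eta_1(t)|\le(1+2\beta C_0h\kappa+h\Gamma)Ma_j^n\le Ma_j^n/\theta\qquad(t_j\le t\le t_{j+1},\ j\ge1).
\end{equation}
Let $t\ge T$ lie in $[t_j,t_{j+1}]$. Then $t-t_j\le6h\tau_*\le T/2$, so $t_j\ge T/2$ and $j\ge1$. Unrolling the recursion gives
\[
a_j=\max\Big\{3\tau_*-\tfrac b2t_j,\ \max_{1\le i\le j}\big(m_i-\tfrac b2(t_j-t_i)\big)\Big\}.
\]
Since $\tau_*\le bT/12$, the first entry and all entries with $t_i<t-T$ are nonpositive. Therefore $a_j\le m_i$ for some $t_i\in[t-T,t]$. Writing $\varepsilon=\sup_{[t-T,t]}|\nu|$, we get $Ma_j^n\le\max\{\varphi(t)/3,\varepsilon/\theta\}$. By \eqref{between},
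\[
|y(t)-r(t)|\le Ma_j^n/\theta+\varepsilon\le(1+\theta^{-2})\max\{\varphi(t)/3,\varepsilon\}.
\]
As $1+\theta^{-2}=2+\gamma\le3$, this proves \eqref{bound}.
\end{proof}

\begin{remark}
The motion $x^*$ does not enter the controller, so \eqref{bound} holds at once for all admissible motions that satisfy \eqref{near}. The floor needs no feasibility check: an overambitious $\varphi$ endangers neither the state constraints nor the input bound. The constants above are conservative. If $\varphi(t)\to0$, the sampling period may tend to zero, and $x_n$ must be measured exactly.
\end{remark}

\section{Feasibility Check}

We first recover the objective of \cite{wwm}. Let $y_d$ be continuous. Let $\mu$ be continuous, positive and nonincreasing, with $\mu(t)=\mu_{T_0}$ for $t\ge T_0$. The objective is $|y-y_d|<\mu$ at all times, with constrained states and a bounded input.

\begin{corollary}\label{cor1}
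Let Assumption~\ref{A} hold and let $T\le T_0$. Suppose that a $(B,\delta)$-admissible motion with $x^*(0)=x(0)$ satisfies
\[
|y^*-y_d|\le\mu-\delta\ \text{ on }[0,T],\qquad |y^*-y_d|<\mu\ \text{ on }[0,T_0],\qquad |y^*-y_d|\le\varepsilon\ \text{ on }[T_0,\infty),
\]
where
\begin{equation}\label{gap}
\varepsilon\le\varepsilon_0,\qquad (2+\gamma)\varepsilon<\mu_{T_0}.
\end{equation}
Then the controller attains the objective for a suitable floor and a suitable reference $r$ that equals $y_d$ on $[T_0,\infty)$.
\end{corollary}

\begin{proof}
Let $m=\min_{[0,T_0]}(\mu-|y^*-y_d|)$, so that $0<m\le\mu_{T_0}$. Choose $\varepsilon'\in(0,\varepsilon_0]$ with $4\varepsilon'<m$, and put $\varphi\equiv3\varepsilon'$. On $[0,T_0)$ take any $r$ within $\varepsilon'$ of $y^*$. On $[0,T]$ the objective follows from Theorem~\ref{main}(i). On $[T,T_0)$, \eqref{bound} gives $|y-y^*|\le4\varepsilon'<m$. For $t\ge T_0$ it gives $|y-y_d|\le\max\{3\varepsilon',(2+\gamma)\varepsilon\}<\mu_{T_0}$.
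\end{proof}

Conversely, suppose that some bounded input attains the objective and keeps the state in a compact subset of the interior of $\Omega$. For suitable $B$ and $\delta$, and with $\varepsilon=\mu_{T_0}$, its trajectory satisfies all the hypotheses on $x^*$ except \eqref{gap}. So \eqref{gap} is the only gap between this necessary condition and the sufficient one.

The transient reference in Corollary~\ref{cor1} depends on the plant. If the data are smooth at the initial time, a polynomial transient can be generated online. Suppose that $f_1,\dots,f_{n-1}$ are smooth near $x(0)$, and that $y_d,d_1,\dots,d_{n-1}$ are smooth near $t=0$. With $z=y-y_d$, the vector $\xi=(z(0),\dots,z^{(n-1)}(0))$ does not depend on the input. Given $T_c>0$, let $Q_\xi$ be the polynomial of degree at most $2n-1$ whose derivatives of orders $0,\dots,n-1$ are $\xi$ at $0$ and zero at $T_c$. Extend it by zero for $t>T_c$.

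\begin{corollary}\label{cor2}
Under this smoothness condition and Assumption~\ref{A}, suppose that $y_d+Q_\xi$ is the output of a $(B,\delta)$-admissible motion starting at $x(0)$. Apply \eqref{u} with $v=x_n(0)$ on $[0,t_s]$. Let $\hat\xi$ be the corresponding vector of derivatives at $0$ of the polynomial of degree at most $n-1$ that interpolates $z$ at $n$ equally spaced points of $[0,t_s]$. Start the controller at $t_s$ with $r=y_d+Q_{\hat\xi}$ and floor $\varphi(t_s+\cdot)$. For all sufficiently small $t_s>0$, the constraints hold, $|u|\le U$, and
\[
|z-Q_\xi|\le\delta/2\quad(t\ge0),\qquad |z(t)|\le\varphi(t)\quad(t\ge T_c+T).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{inner}, $|u|\le U$ and $x-x^*=O(t_s)$ on $[0,t_s]$. The derivative $z^{(n-1)}$ is a continuous function of $(t,x(t))$, so its oscillation on $[0,t_s]$ tends to zero with $t_s$. By Rolle's theorem, each derivative of order at most $n-1$ of the interpolation error has a zero in $[0,t_s]$. Hence $\hat\xi\to\xi$, and $Q_{\hat\xi}\to Q_\xi$ uniformly. Thus \eqref{near} holds from time $t_s$ on, if $t_s\le T_c$ is small. Apply Theorem~\ref{main}, noting that $y^*=r=y_d$ after $T_c$.
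\end{proof}

We next show that the factor, the tolerance and the prior bound in Theorem~\ref{main} are unavoidable. A \emph{causal controller} is a deterministic nonanticipating rule that gives unique closed-loop solutions. Its input need not be bounded.

\begin{theorem}\label{lower}
Let $n\ge2$, $k_{ci}=1$ for all $i$, and $x(0)=0$.

(a) Consider $\dot x_1=x_2+d_1$, $\dot x_i=x_{i+1}$ for $1<i<n$, and $\dot x_n=u$, with $r=0$. Let $D>0$, $0<\varepsilon\le2/3$ and $T>0$. There are two disturbances with $|d_1|\le D$, each having a $(1+D,1/3)$-admissible motion from $0$ with $|y^*|\le\varepsilon$, for which the following holds. If a causal controller keeps the state in $\Omega$ for both, then for one of them
\[
\sup_{t\ge T}|y(t)|\ge2\varepsilon(1-1/D),\qquad\text{and, if }n\ge3,\qquad \sup_{t\ge T}|y(t)|\ge2\varepsilon(1-\varepsilon/D^2).
\]
The controller may know the plant and measure the disturbance.

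(b) Let $r(t)=c_0e^{-1/t}$ and $r(0)=0$, with $c_0>0$ so small that $|r^{(l)}|\le1/2$ for $0\le l\le n$. Fix a causal state-feedback controller whose response to the measurement $x\equiv0$ is measurable and bounded on some interval $[0,T_1]$, $T_1>0$. Then, for some $B$, there is a plant satisfying Assumption~\ref{A} that has a $(B,1/2)$-admissible motion from $0$ with $y^*=r$, but whose state the controller fails to keep in $\Omega$.
\end{theorem}

\begin{proof}
(a) Let $T_1\ge T$ and $T_2=T_1+2\varepsilon/D$. Put $d_1^\pm=\pm D$ on $(T_1,T_2)$ and $d_1^\pm=0$ elsewhere. Let the comparison motion move $y^*$ smoothly and monotonically from rest at $0$ to rest at $\mp\varepsilon$ during $[0,T_1]$. For large $T_1$, the first $n$ derivatives of $y^*$ are at most $1/2$ in absolute value. Afterwards keep $x_2^*=\dots=x_n^*=0$. The pulse moves $y^*$ to $\pm\varepsilon$, so this motion has the stated properties.

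The two closed-loop solutions agree up to $T_1$. Hence
\[
y^+(T_2)-y^-(T_2)=4\varepsilon+\int_{T_1}^{T_2}(x_2^+-x_2^-)\,dt .
\]
The integrand is at most $2$ in absolute value. If $n\ge3$, the constraint on $x_3$ also bounds it by $2(t-T_1)$. Thus the left side is at least $4\varepsilon(1-1/D)$, and at least $4\varepsilon(1-\varepsilon/D^2)$ if $n\ge3$. One of $|y^\pm(T_2)|$ is at least half of this.

(b) Let $u^0$ be the response on $[0,T_1]$. Put $r_1=r(T_1)$ and $T_2=T_1+r_1/2$. Choose a smooth nondecreasing function $H$ that equals $0$ on $(-\infty,r_1]$ and $2$ on $[r(T_2),\infty)$. Consider
\[
\dot x_1=x_2+H(x_1)-H(r(t)),\qquad \dot x_i=x_{i+1}\ \ (1<i<n),\qquad \dot x_n=u+d_n,
\]
where $d_n=-u^0$ on $[0,T_1]$ and $d_n=0$ afterwards. For large $B$, Assumption~\ref{A} holds and $(r,\dot r,\dots,r^{(n-1)})$ is $(B,1/2)$-admissible.

The closed-loop solution is zero on $[0,T_1]$. While $x\in\Omega$ and $x_1\le r_1$, we have $\dot x_1\le1-H(r(t))$. So $x_1\le r_1/2$ up to $T_2$, and $\dot x_1\le-1$ afterwards. The solution cannot remain in $\Omega$ for all time.
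\end{proof}

\begin{remark}
Part (a) has three consequences.
\begin{itemize}
\item Taking $\varepsilon$ small and $\varphi\equiv\varepsilon$ shows that $2+\gamma$ cannot be replaced by any constant below $2$. This holds for every $B>1$ if $n\ge3$, and for sufficiently large $B$ if $n=2$.
\item For $\varepsilon=2/3$ and $D=5$, the lower bound is $16/15>k_{c1}$. So no causal controller keeps the constraints, and the tolerance in \eqref{near} cannot be dropped.
\item For $n\ge3$, $D\le1$ and $\varepsilon=D^2/2$, the lower bound is $D^2/2$. So no design gives arbitrary preset accuracy under state constraints for all disturbances of a given amplitude, however small. Removing conditions on the virtual controls cannot remove all feasibility conditions.
\end{itemize}
\end{remark}

\begin{remark}
Theorem~\ref{main} concerns the high-accuracy regime, and its hypotheses are not implied by the check in \cite{wwm}. That check may succeed for a disturbance for which no $(B,\delta)$-admissible motion follows $y_d$ within $\varepsilon_0$. Theorem~\ref{main} then makes no claim for $r=y_d$.
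\end{remark}

\section{Illustration}

The following examples are verified analytically.

\medskip\noindent\textit{Example 1:} The first example of \cite{wwm} is
\[
\dot x_1=0.1x_1+x_2+0.5\cos t,\qquad
\dot x_2=0.1x_1x_2-0.2x_1+(1+x_1^2)u+0.5\cos10t,
\]
with $y_d=2\cos t$, $x(0)=(2.5,0.1)$, $k_{c1}=3.2$ and $k_{c2}=8$. The performance function is $\mu(t)=0.05+\max\{0,1-0.3t\}^{10/3}$, which reaches the accuracy $0.05$ at $t=10/3$.

Here $\xi=(0.5,0.85)$. For $T_c=1$ we get $Q_\xi=(1-t)^2(0.5+1.85t)$ on $[0,1]$, where $0\le Q_\xi\le0.75(1-t)$ and $|\dot Q_\xi|\le1$. The motion
\[
x_1^*=2\cos t+Q_\xi,\qquad x_2^*=\dot x_1^*-0.1x_1^*-0.5\cos t
\]
is Lipschitz and satisfies $|x_1^*|\le2.75$ and $|x_2^*|\le3.8$. So Corollary~\ref{cor2} applies with $\delta=0.05$, $T=0.1$ and a large $B$. Bernoulli's inequality gives $Q_\xi+\delta\le\mu$, and hence the original performance bound is met at all times. In addition, $|y-y_d|\le\varphi(t)$ for $t\ge1.1$, for any chosen floor, such as $\varphi(t)=10^{-9}e^{-t^2}$. The input bound is the same for all floors.

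\medskip\noindent\textit{Example 2:} Take the plant, constraints and initial state of Theorem~\ref{lower}(a), with $r=0$ and any measurable $|d_1|\le D\le1$. Extend $d_1$ by zero to $t<0$. Let $\chi$ be a smooth probability density supported in $(0,1)$. Put $\lambda=D^{1/(n-1)}$ and $\tilde d=d_1*\lambda^{-1}\chi(\cdot/\lambda)$, and define
\[
x_1^*(t)=\int_0^t(d_1-\tilde d)\,ds,\qquad x_i^*=-\tilde d^{(i-2)}\quad(2\le i\le n).
\]
Then $x^*(0)=0$, $|x_1^*|\le D\lambda$, $|x_i^*|\le CD\lambda^{2-i}$ for $i\ge2$, and $|\dot x_n^*|\le C$, where $C$ depends only on $n$ and $\chi$. For small $D$ this motion is $(B,1/2)$-admissible with $B$ independent of $D$. So one controller, which does not know $D$, keeps the constraints for all sufficiently small $D$ and achieves
\[
|y(t)|\le\max\{\varphi(t),\ (2+\gamma)D^{n/(n-1)}\}\qquad(t\ge T).
\]

\section{Conclusion}

This paper has determined the price of causality and model uncertainty in high-accuracy tracking for state constrained pure-feedback systems. Given a class bound and a nearby admissible motion with small error, a sampled virtual control and a funnel input keep the constraints without knowledge of any control direction. After a preset time, they match the error of that motion up to the factor $2+\gamma$ and an arbitrary positive floor. The factor $2$ is optimal over the class, and the class bound and the small tolerance cannot be omitted. The best factor under a prescribed input bound remains open.

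\end{document}
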